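# Short Proofs for Instrumental Cutsets in Linear Structural Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A coefficient of a linear causal model can be estimated from observational data only if the causal graph and the covariance matrix determine it. Kumor, Chen and Bareinboim (2019) introduced a sufficient condition for this, the *instrumental cutset* (IC), and showed that it can be searched for in polynomial time. Their argument relies on closest min-cuts, match-blocks, and a sequence of flow decompositions. In this paper, we give a shorter proof. An IC for an edge $x\to y$ exists exactly when removing $x$ from the unsolved parents of $y$ lowers the max-flow from the admissible instruments. One determinant yields both this test and the identification formula, and the original match-block characterization follows from Menger's theorem. Finally, we reprove the companion NP-completeness theorem for tsIVs by counting the nodes of one cut.

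## 1 Introduction

When an experiment is out of reach, the effect of an action has to be deduced from observations and from assumptions about the system that produced them. In a linear structural causal model (SCM), the assumptions form a graph and the observations are summarized by a covariance matrix. The *identification* problem asks which coefficients of the model these two objects determine.

The classical tool is the instrumental variable (Wright, 1928). Instrumental sets (Brito & Pearl, 2002) and the half-trek criterion (Foygel et al., 2012) solve for several coefficients at once. Auxiliary variables (Chen et al., 2016) let solved coefficients supply new instruments. Weihs et al. (2017) obtained further formulas from the vanishing covariance minors described by Sullivant et al. (2010).

Kumor, Chen and Bareinboim (2019), henceforth KCB, named this last criterion *tsIV* and proved that searching for one is NP-complete. Their main result is a tractable alternative: instrumental cutsets identify coefficients (KCB Theorem 5.1) and can be found efficiently (KCB Theorem 5.2). The criterion was later extended to auxiliary cutsets (Kumor et al., 2020) and compared with symbolic methods (Hollering et al., 2026). We know of no earlier simplification of KCB's proofs.

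The work closest to our approach is Tramontano et al. (2024, Theorem 3.6). In *non-Gaussian* models, they characterize identifiable coefficients by a drop in max-flow when parents are removed, and prove this by reading flows as ranks. The test below has the same form, which is a graphical version of the rank conditions of econometrics (Fisher, 1966). We show that it is exactly the IC criterion. Our contributions are as follows:

- We prove that ICs identify their target and can be found with two max-flow computations. We also recover KCB's match-block characterization in full.
- We prove two facts that the original argument leaves implicit: minors involving auxiliary variables do not vanish through cancellation, and the order in which coefficients are solved does not matter.
- We give a short analysis of KCB's hardness construction.

Table 1 compares the arguments. We do not revisit KCB's results on other criteria (gHTC, AVS and scIS), and we use none of their lemmas.

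| Result in KCB | Original argument | This paper |
|---|---|---|
| Identification (Thm. 5.1) | Extension of path systems | Linearity of one determinant |
| Characterization (Thm. 5.2) | Four lemmas on flows and cuts, then a case analysis | The same determinant, and Menger's theorem |
| Search (Alg. 2) | Closest min-cut, then an iterated match-block search with its own proof | Comparison of two max-flows |
| Hardness (Thm. 4.1) | Translation from conditional instruments, then repeated rerouting of flows | One cut and one count |

*Table 1: The original proofs and their replacements.*

## 2 Preliminaries

We write $U+u$ for $U\cup\{u\}$ and $U-u$ for $U\setminus\{u\}$. Paths are directed and may consist of a single node. A *flow* from $U$ to $W$ is a family of node-disjoint paths from $U$ to $W$, and $f(U,W)$ is the largest size of such a family. A flow is *full* if its size equals both $|U|$ and $|W|$. A *cut* is a set of nodes meeting every path from $U$ to $W$. It may contain nodes of $U$ and $W$.

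Let $G=(V,D,B)$ be an acyclic graph with directed edges $D$ and bidirected edges $B$. Its linear SCM has equations $v=\sum_{u\in Pa(v)}\lambda_{uv}u+\epsilon_v$. The errors have a positive definite covariance matrix $\Omega=(\omega_{uv})$, with $\omega_{uv}=0$ unless $u=v$ or $u\leftrightarrow v$. We write $Sib(v)$ for the nodes joined to $v$ by a bidirected edge.

Covariances are polynomials in the parameters $\lambda,\omega$, and we take ranks over the field of rational functions in these parameters. A coefficient is *generically identifiable* if the covariance matrix determines it for almost all parameter values.

Let $\Lambda^*$ be a set of coefficients that are already identified, which we call *known*. The *auxiliary variables* $V^*=\{v^*:v\in V\}$ split each equation in two:

$$
v=v^*+\sum_{u:\ \lambda_{uv}\text{ known}}\lambda_{uv}\,u,
\qquad
v^*=\epsilon_v+\sum_{u:\ \lambda_{uv}\text{ unknown}}\lambda_{uv}\,u. \tag{1}
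$$

We let $\Sigma$ be the covariance matrix of $V\cup V^*$. It can be computed from the observed covariances and $\Lambda^*$.

**Definition 2.1** (KCB). The **auxiliary flow graph** $G_{aux}$ is a weighted DAG with three parts.

1. The *top* half has nodes $V\cup V^*$. Its edges are $v\to v^*$ with weight 1, $v\to u$ with weight $\lambda_{uv}$ for each known coefficient, and $v^*\to u$ with weight $\lambda_{uv}$ for each unknown one.
2. The *bottom* half is a copy of the top half with nodes $v',v'^*$ and all edges reversed.
3. There is a *crossing* edge $u^*\to v'^*$ with weight $\omega_{uv}$ whenever $u=v$ or $u\leftrightarrow v$.

The ordinary flow graph $G_{flow}$ has top nodes $V$ and bottom nodes $V'$. It contains $v\to u$ and $u'\to v'$ for each edge $u\to v$ of $G$, and $u\to v'$ whenever $u=v$ or $u\leftrightarrow v$.

**Definition 2.2** (Weihs et al., 2017). Sets $S,T\subseteq V$ with $|S|=|T|+1$ form a **tsIV** for $\lambda_{xy}$ if

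1. $T$ contains neither $x$, nor $y$, nor a descendant of $y$;
2. $G_{flow}$ has a full flow from $S$ to $T'+x'$;
3. it has no full flow from $S$ to $T'+y'$ once $x'\to y'$ and all edges $u'\to y'$ with $\lambda_{uy}$ known are deleted.

## 3 Efficiently Finding Flow Constraints

We first state the search problem in an arbitrary DAG $H$. Fix an edge $x\to y$ and let $P=Pa(y)$.

**Definition 3.1.** A pair $(S,T)$ with $T\subseteq P-x$ and $|S|=|T|+1$ **isolates** $x\to y$ if there is a full flow from $S$ to $T+x$, but none from $S$ to $T+y$ after $x\to y$ is deleted.

The paths ending in $T$ avoid $y$, so the second max-flow is then exactly $|S|-1$, as KCB require. Although there are exponentially many candidate pairs, each successful one supplies the same kind of linear certificate.

**Lemma 3.1.** *Suppose $(S,T)$ isolates $x\to y$. Let $M$ be a matrix with rows $S$ and columns $P$, in which a square submatrix $M_{S,W}$ is nonsingular exactly when there is a full flow from $S$ to $W$. Then the linear function*

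$$\varphi(c)=\det\,[\,M_{S,T}\mid c\,]$$

*is nonzero on column $x$ of $M$ and zero on every other column.*

Column $x$ is therefore not a combination of the other columns, and this stays true when rows are added. So we may use all candidate sources at once, and no search over subsets is needed.

To compare this with KCB's characterization, we recall their terms. A minimum cut $C$ between $Z$ and $P$ is *closest to $P$* if it meets every path from any minimum cut to $P$. Such a cut always exists (Picard & Queyranne, 1980). A *match-block* between $C$ and $P$ is a pair $C_0\subseteq C$, $P_0\subseteq P$ joined by a full flow, such that $P_0$ contains every node of $P$ reachable from $C_0$.

**Theorem 3.1.** *Let $Z$ be any set of nodes of $H$, and let $C$ be the minimum cut between $Z$ and $P$ closest to $P$. The following are equivalent.*

- **(a)** *Some pair $(S,T)$ with $S\subseteq Z$ isolates $x\to y$.*
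- **(b)** $f(Z,P-x)<f(Z,P)$.
- **(c)** *After all edges into $C$ are deleted, there is a match-block $(C_0,P_0)$ between $C$ and $P$ with $x\in P_0$.*

*When they hold, the start points and end points of any maximum flow from $Z$ to $P$ can be taken as $S$ and $T+x$.*

The equivalence of (a) and (c) is KCB Theorem 5.2. Our algorithm needs only (a) and (b). The proofs are in Appendix A.2.

## 4 On the Hardness of Finding tsIVs

Theorem 3.1 concerns sets $T$ that consist of parents of $y$. A tsIV has no such restriction, and the search becomes hard.

**Corollary 4.1** (KCB Corollary 4.1). *Deciding whether a given coefficient has a tsIV is NP-complete.*

We keep KCB's construction, but describe it for an arbitrary graph of conflicts between instruments.

**Theorem 4.1.** *Given a simple undirected graph $J$ and an integer $m\ge1$, let $G(J,m)$ have nodes $y,x_1,\dots,x_m$, and $z_u,w_u$ for each node $u$ of $J$. Its edges are*

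1. *$w_u\to z_u\to x_i\to y$, $\;w_u\leftrightarrow y$ and $x_i\leftrightarrow y$, for all $u$ and $i$;*
2. *$z_u\leftrightarrow w_v$ and $z_v\leftrightarrow w_u$, for each edge $uv$ of $J$.*

*With $\Lambda^*=\emptyset$, the coefficient $\lambda_{x_1y}$ has a tsIV if and only if $J$ has an independent set of size $m$.*

Instead of rerouting flows into a standard form, we take the cut that certifies condition 3 of Definition 2.2 and read an independent set from it. Appendix A.3 gives the proof and derives KCB's 1-in-3SAT version as a special case.

## 5 The Instrumental Cutset Criterion

Fix $\Lambda^*$ and an unknown coefficient $\lambda_{xy}$. Let $P$ be the set of parents of $y$ whose coefficients are unknown.

Call $s\in V\cup V^*$ *admissible* if $G_{aux}$ has no path from $s$ to any $u^*$ with $u\in Sib(y)+y$. In terms of $G$, a variable $v$ is admissible if no directed path leads from $Sib(y)+y$ to $v$. The same holds for $v^*$, except that paths ending with a known edge are ignored. Let $Z$ be the set of admissible variables.

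**Definition 5.1** (KCB). Sets $S\subseteq Z$ and $T\subseteq P-x$ with $|S|=|T|+1$ form an **instrumental cutset** for $\lambda_{xy}$ if $G_{aux}$ has a full flow from $S$ to $T'+x'$, but none from $S$ to $T'+y'^*$ after $x'\to y'^*$ is deleted.

To apply Lemma 3.1 to covariances, we need the flows of $G_{aux}$ to describe the minors of $\Sigma$ exactly. This takes an argument, because each weight can appear on two edges and terms might cancel.

**Lemma 5.1.** *For $S\subseteq V\cup V^*$ and $T\subseteq V$, the rank of $\Sigma_{S,T}$ equals $f(S,T')$ in $G_{aux}$.*

Without auxiliary variables, this is the trek separation theorem (Sullivant et al., 2010; Weihs et al., 2017, Corollary 3.3). We prove it directly in Appendix A.4. The main theorem follows.

**Theorem 5.1 (Instrumental Cutset).** *If $(S,T)$ is an IC for $\lambda_{xy}$, then $\lambda_{xy}$ is generically identifiable, and*

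$$
\lambda_{xy}=\frac{\det\Sigma_{S,\,T+y^*}}{\det\Sigma_{S,\,T+x}}, \tag{2}
$$

*where $y^*$ and $x$ index the last columns. An IC for $\lambda_{xy}$ exists if and only if*

$$
f(Z,P'-x')<f(Z,P')\quad\text{in }G_{aux}, \tag{3}
$$

*and then the endpoints of any maximum flow from $Z$ to $P'$ give one.*

For example, KCB's Figure 2b has edges $z_1\to x_1$, $z_1\to w\leftarrow z_2$ and $x_2\leftarrow w\to x_3$. Each $x_i$ is a parent of $y$, and $Sib(y)=\{w,x_1,x_2,x_3\}$. With nothing known, $Z$ consists of $z_1,z_2$ and their starred copies, and $f(Z,P')=2$. Without $x_1'$, the node $w'$ is a cut and the flow drops to 1. Hence $\lambda_{x_1y}$ is identified.

### 5.1 Efficient Algorithm for Applying the Criterion

Each solved coefficient changes the auxiliary variables, so the test should be repeated.

**Algorithm 1.** Identification with ICs.

```
Λ* ← ∅
repeat
    for each edge x → y whose coefficient is not in Λ*
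        compute G_aux, Z and P from G, Λ* and y
        if f(Z, P' − x') < f(Z, P')
            read S and T + x from a maximum flow, and record formula (2)
            add λ_xy to Λ*
until a pass adds nothing
return Λ*
```

**Theorem 5.2.** *Algorithm 1 returns exactly the coefficients that can be identified by some sequence of applications of Theorem 5.1. It uses $O(|D|^2)$ max-flow computations in graphs with $4|V|$ nodes, and so runs in polynomial time.*

## 6 Conclusion

An instrumental cutset exists precisely when the target's column in the instrument–parent covariance matrix lies outside the span of the other columns. The identification formula and the efficient search both follow from this. We also showed that the hardness of the unrestricted search can be read from a single cut.

## A Appendix

### A.1 Theorems & Conventions from Previous Works

The proofs use two classical results.

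**Menger's theorem** (Menger, 1927). *In a directed graph, $f(U,W)$ equals the minimum size of a cut between $U$ and $W$.* A maximum flow can be computed in polynomial time by augmenting paths.

**Path determinant lemma** (Lindström, 1973; Gessel & Viennot, 1989). *In a weighted DAG, let $M_{u,w}$ be the sum, over all paths from $u$ to $w$, of the product of the edge weights. If $|U|=|W|$, then $\det M_{U,W}$ is a signed sum, over all full flows from $U$ to $W$, of the product of the flow's edge weights.*

If the weights are independent indeterminates, distinct flows give distinct monomials. In that case a minor is nonzero exactly when a full flow exists, so $\operatorname{rank}M_{U,W}=f(U,W)$.

Our statements follow KCB, with these readings:

- Their Theorem 5.1 prints $|S|=|T|-1$. Its determinants require $|S|=|T|+1$.
- Variance edges end in $v'^*$, as in their Figure 3e.
- Our admissible set $Z$ and sink $y'^*$ are those of their Algorithm 2. One could instead read their conditions as forbidding all directed paths from $Sib(y)+y$, or as using the sink $y'$. Either reading only strengthens the hypothesis, so formula (2) covers it too.
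- The graph in their Theorem 5.2 is acyclic, as their definition of a match-block requires.

### A.2 Flow Constraints

**Proof of Lemma 3.1.** The full flow from $S$ to $T+x$ makes $\varphi$ nonzero on column $x$. For $p\in T$, the determinant has a repeated column.

Now let $p\in P\setminus(T+x)$. A full flow from $S$ to $T+p$ would avoid $y$, because $y$ cannot reach its own parents. Appending $p\to y$ would give a full flow to $T+y$ that does not use $x\to y$. No such flow exists, so $\varphi$ vanishes on column $p$. ∎

**Proof of Theorem 3.1.** Put $r=f(Z,P)=|C|$.

*(a) ⇒ (b).* Let $M$ be the matrix of path sums of $H$ with independent weights. By Lemma 3.1, column $x$ of $M_{S,P}$ is outside the span of the other columns. The same is then true in $M_{Z,P}$. Deleting this column lowers the rank, which is (b).

*(b) ⇒ (a).* Take any flow of size $r$ from $Z$ to $P$. By (b), one of its paths ends at $x$. Let $S$ and $T+x$ be its start points and end points, and note that $y\notin S$ by acyclicity. Suppose a full flow from $S$ to $T+y$ avoided $x\to y$. Dropping the node $y$ from it would leave a flow of size $r$ into $P-x$, contrary to (b). This also proves the last sentence of the theorem.

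*(b) ⇒ (c).* Take a cut $K$ between $Z$ and $P-x$ with $|K|<r$. Then $K+x$ is a minimum cut between $Z$ and $P$. Closeness, applied to the one-node path at $x$, gives $x\in C$.

Since $K$ is too small to separate $Z$ from $P$, some path from $Z$ to $x$ avoids $K$. Every path from $x$ to $P-x$ must therefore meet $K$ after leaving $x$. By closeness, it meets $C$ at that node or later, so it uses an edge into $C$. Once those edges are deleted, $x$ reaches no other node of $P$, and $(\{x\},\{x\})$ is a match-block.

*(c) ⇒ (b).* Consider the last node of $C$ on a path from $Z$ to $P-x$. If this node is in $C_0$, the rest of the path survives the deletion, and so ends in $P_0-x$. Hence $(C\setminus C_0)\cup(P_0-x)$ is a cut between $Z$ and $P-x$. It has at most $r-1$ nodes. ∎

### A.3 NP-Completeness of tsIV

**Proof of Theorem 4.1.** Write $u\sim v$ for adjacency in $J$. Let $N$ be the flow graph of $G(J,m)$ with $x_1'\to y'$ deleted. Its edges are as follows.

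| Node | Out-neighbors in $N$ |
|---|---|
| $z_u$ | $w_u$, $z_u'$, and $w_v'$ for $v\sim u$ |
| $w_u$ | $w_u'$, $y'$, and $z_v'$ for $v\sim u$ |
| $x_i$ | $x_i'$, $y'$, and all $z_u$ |
| $y$ | $y'$, and all $x_i$, $x_i'$, $w_u'$ |
| $w_u'$ | $z_u'$ |
| $z_u'$ | $x_1',\dots,x_m'$ |
| $x_i'$ with $i\ge2$ | $y'$ |
| $x_1'$, $y'$ | none |

*From an independent set to a tsIV.* Let $I=\{u_1,\dots,u_m\}$ be independent, and set

$$S=\{z_u,w_u:u\in I\},\qquad T=\{w_u:u\in I\}\cup\{x_2,\dots,x_m\}.$$

The paths $w_{u_i}\to w_{u_i}'$ and $z_{u_i}\to z_{u_i}'\to x_i'$ form a full flow to $T'+x_1'$.

Now remove from $N$ the $2m-1$ nodes $w_{u_1},\dots,w_{u_m},x_2',\dots,x_m'$. The only bottom nodes still reachable from $S$ are $x_1'$, nodes $z_v'$, and nodes $w_v'$ with $v$ adjacent to $I$. None of these is in $T'+y'$, since $I$ is independent. So there is no full flow to $T'+y'$, and $(S,T)$ is a tsIV.

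*From a tsIV to an independent set.* Let $(S,T)$ be a tsIV with $|S|=k$, and let $\mathcal F$ be a full flow from $S$ to $T'+x_1'$. It avoids the sink $y'$, so it lies in $N$.

By Menger's theorem, $N$ has a cut $K$ between $S$ and $T'+y'$ with $|K|\le k-1$. The $k-1$ paths of $\mathcal F$ that end in $T'$ all meet $K$. Thus $K$ consists of exactly one node from each of them, and the path to $x_1'$ avoids $K$.

Let $R$ be the set of nodes reachable from $S$ in $N$ by paths avoiding $K$. We use three facts.

1. Every out-neighbor of a node of $R$ lies in $R\cup K$.
2. No node of $R$ points to $y'$, because $y'\notin R\cup K$. In particular, all top nodes of $R$ have the form $z_u$.
3. The node that follows a node of $K$ on its path in $\mathcal F$ lies outside $R\cup K$. Indeed, from there the path reaches $T'$ without meeting $K$.

The path to $x_1'$ lies in $R$, so by fact 2 it enters $x_1'$ from some $z_u'$. Facts 1 and 2 then put $x_2',\dots,x_m'$ in $K$.

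Let $U=\{u:z_u\in R\}$. For $u\in U$, facts 1 and 2 put $w_u$ in $K$. Its path in $\mathcal F$ continues either to $w_u'$ or to some $z_v'$ with $v\sim u$. Let $I\subseteq U$ consist of those $u$ for which it continues to $w_u'$.

The set $I$ is independent. If $u\in I$ had a neighbor $v\in U$, the edge $z_v\to w_u'$ would put $w_u'$ in $R\cup K$, against fact 3.

It remains to count. For $u\in U\setminus I$, let $z_v'$ be the node following $w_u$. The edge $z_u\to w_v'$ puts $w_v'$ in $R\cup K$. If $w_v'$ were in $R$, then $z_v'$ would be in $R\cup K$, against fact 3. So $w_v'\in K$. Distinct $u$ give distinct $v$, because the paths are disjoint. Hence $K$ has at least $(m-1)+|U\setminus I|$ bottom nodes.

The paths of $\mathcal F$ through these nodes, together with the path to $x_1'$, all start outside $K$. They therefore start at distinct nodes $z_u$ with $u\in U$. This gives $|U|\ge m+|U\setminus I|$, that is, $|I|\ge m$. ∎

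**Proof of Corollary 4.1.** A proposed tsIV can be checked with a graph search and two max-flows, so the problem is in NP. Theorem 4.1 is a polynomial reduction from the NP-complete independent set problem (Karp, 1972), in which we may assume $m\le|V(J)|$. ∎

**The 1-in-3SAT version.** Let $F$ be a CNF formula with $m$ clauses. As in KCB's proof, assume that no variable occurs twice in a clause. Each occurrence of a literal defines a partial assignment, which makes that literal true and the rest of its clause false. Let $J$ join two occurrences when their partial assignments disagree.

Occurrences in the same clause are adjacent. An independent set of size $m$ therefore picks one occurrence per clause, with consistent partial assignments. Such a set exists exactly when some assignment makes precisely one literal of each clause true.

Across different clauses, a disagreement involves two literals set to true, one set to true and one to false, or two set to false. These cases are KCB's rules 4(a), 4(b) and 4(c). Thus $G(J,m)$ is their graph, and their Theorem 4.1 follows.

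*Remark.* Here rule 4(b) adds both edges $z_u\leftrightarrow w_v$ and $z_v\leftrightarrow w_u$, as the last step of KCB's proof assumes. As printed it adds only one, and under that reading the statement fails. The formula

$$(a_1\vee a_2\vee a_3)\wedge(a_1\vee a_2\vee a_3\vee b_1\vee b_2\vee b_3)\wedge(b_1)$$

has no exactly-one assignment. In KCB's indexing, take $S=\{z_{2j},w_{2j}:j=4,5,6\}$ and $T=\{z_{11},z_{12},z_{13},x_2,x_3\}$. The paths $z_{2,i+3}\to z_{2,i+3}'\to x_i'$ and $w_{2,i+3}\to z_{1i}'$ form a full flow. With one-sided edges, $\{w_{24},w_{25},w_{26},x_2',x_3'\}$ separates $S$ from $T'+y'$ once $x_1'\to y'$ is deleted, so $(S,T)$ is a tsIV.

### A.4 Instrumental Cutsets

Let $L_{s,u}$ be the sum of the weights of the paths from $s$ to $u^*$ in the top half of $G_{aux}$. Repeated substitution in (1) gives

$$s=\sum_{u\in V}L_{s,u}\,\epsilon_u,\qquad \Sigma=L\,\Omega\,L^{\mathsf T}. \tag{4}$$

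In particular, $\Sigma_{s,t}$ is the sum of the weights of the paths from $s$ to $t'$ in $G_{aux}$.

The next proof writes $\Omega$ in terms of latent common causes, an idea that goes back to the bidirected subdivision of Sullivant et al. (2010). We use just one cause for each path of the flow, so that the minor factors.

**Proof of Lemma 5.1.** It suffices to show, for $|S|=|T|=k$, that $\det\Sigma_{S,T}\ne0$ exactly when there is a full flow from $S$ to $T'$. If there is no such flow, the determinant vanishes by the path determinant lemma.

Suppose there is one, with crossing edges $u_i^*\to w_i'^*$ for $i=1,\dots,k$. Put $U=\{u_1,\dots,u_k\}$ and $W=\{w_1,\dots,w_k\}$. The top parts of the paths form a full flow from $S$ to $U^*$.

Any full flow from $S$ to $U^*$ is determined by its monomial. The monomial lists the edges that carry a $\lambda$. Every other edge has the form $v\to v^*$ and is the only edge into $v^*$. It is used exactly when $v^*\notin S$ and $v^*$ is either in $U^*$ or the tail of a listed edge. So no terms cancel, and $\det L_{S,U}\ne0$. The mirror images of the bottom parts give $\det L_{T,W}\ne0$ in the same way.

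Let $A$ be the $|V|\times k$ matrix whose $i$th column is $(1-\tau)e_{u_i}+\tau e_{w_i}$, where $\tau$ is an indeterminate and the $e_v$ are unit vectors. Since $u_i=w_i$ or $u_i\leftrightarrow w_i$, the symmetric matrix $AA^{\mathsf T}$ has the zeros required of $\Omega$. We may therefore substitute it for $\Omega$ in the polynomial $\det\Sigma_{S,T}$, which becomes

$$\det(L_{S,V}A)\cdot\det(L_{T,V}A).$$

Up to sign, the first factor is $\det L_{S,U}$ at $\tau=0$, and the second is $\det L_{T,W}$ at $\tau=1$. Both are nonzero polynomials, so their product is nonzero. Hence $\det\Sigma_{S,T}\ne0$. ∎

**Proof of Theorem 5.1.** Let $H$ be $G_{aux}$ without the crossing edges into $y'^*$. No admissible node reaches these edges, so the flows from $Z$ are unchanged. The parents of $y'^*$ in $H$ are $P'$. An IC is thus the same as a pair $(S,T')$ with $S\subseteq Z$ that isolates $x'\to y'^*$ in $H$. Theorem 3.1 now gives (3) and the statement about maximum flows.

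Let $(S,T)$ be an IC. For admissible $s$, equation (4) gives $\operatorname{Cov}(s,\epsilon_y)=\sum_uL_{s,u}\omega_{uy}=0$. By (1),

$$\Sigma_{S,y^*}=\sum_{p\in P}\lambda_{py}\,\Sigma_{S,p}.$$

Lemma 5.1 allows us to use Lemma 3.1 with $M=\Sigma_{S,P}$. Applying $\varphi$ to both sides removes every term except $p=x$:

$$\det\Sigma_{S,T+y^*}=\lambda_{xy}\det\Sigma_{S,T+x}.$$

The determinant on the right is a nonzero polynomial, so it is nonzero for almost all parameter values. Both determinants can be computed from the observed covariances and $\Lambda^*$. This proves (2). ∎

**Proof of Theorem 5.2.** Every coefficient the algorithm adds has an IC. There are at most $|D|+1$ passes, each with at most $2|D|$ max-flow computations.

For completeness, we show that (3) remains true when $\Lambda^*$ grows, as long as $\lambda_{xy}$ stays unknown. By Lemma 5.1, (3) says that some linear combination of admissible variables has nonzero covariance with $x$ and zero covariance with all of $P-x$.

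When $\Lambda^*$ grows, $P$ can only shrink and admissible nodes stay admissible. An old admissible $v^*$ equals the new $v^*$ plus multiples of parents of $v$ whose coefficients were unknown. These parents are admissible, because the old $v^*$ pointed to them in $G_{aux}$. The same linear combination is therefore still available, and (3) persists.

Now take any sequence of applications of Theorem 5.1, and suppose the algorithm misses one of its coefficients. The first one missed satisfies (3) relative to a subset of the returned $\Lambda^*$, and hence relative to $\Lambda^*$ itself. The last pass would have added it, a contradiction. ∎
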